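# Real-time equivalence of exponential family time series with a time-varying parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a randomized procedure that turns a time series from one exponential family into a series from any other, with the same unknown time-varying parameter. It returns one observation for each observation received, without delay. Its total variation error is at most of order $(\sum_t N_t^{-2})^{1/2}\log^8 n$, where $N_t$ is the length of an oracle interval of homogeneity at time $t$. Over Hölder classes this is optimal up to the logarithm, even among procedures that see the whole sample. In particular, the Gaussian, volatility, Poisson, exponential and Bernoulli models are asymptotically equivalent for all sequential decision problems with bounded loss when the smoothness exceeds $1/2$. This threshold is sharp.

**AMS subject classifications:** Primary 62B15; secondary 62M10, 62L10, 62G20.
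**Keywords and phrases:** Asymptotic equivalence, Sequential experiment, Exponential family, Local homogeneity, Skorokhod embedding, Oracle.

## Introduction

Locally adaptive methods estimate the current parameter of a time series from a data-driven window of recent observations. Examples are local model selection (Lepski, 1990), local change point detection (Mercurio and Spokoiny, 2004) and stagewise aggregation (Belomestny and Spokoiny, 2007). Elagin (2008) studied them jointly for five exponential families and gave risk bounds of the same form for all five. This raises a more basic question. Do these models pose the same problem to anyone who has to estimate, forecast or raise alarms as the data arrive?

For decisions taken after the whole sample has been seen, the answer is known. Following Brown and Low (1996) and Nussbaum (1996), Grama and Nussbaum (1998) proved that an exponential family model whose parameter has Hölder smoothness $\beta>1/2$ is asymptotically Gaussian in Le Cam's sense. For Poisson data, Brown et al. (2004) gave explicit transformations, and Ray and Schmidt-Hieber (2018) found the exact order of the distance. The couplings behind these results start from sums over long blocks, so the artificial observation at time $t$ depends on later data. They do not turn forecasts into forecasts or stopping times into stopping times.

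Comparisons that respect the order of time have been studied in general terms (Greenshtein, 1996; Norberg, 2002), and asymptotically for a fixed finite-dimensional parameter (Le Cam, 1986, Chapter 13; Hirano and Porter, 2023). We know of no published result of this kind for a parameter that varies nonparametrically in time.

We show that working in real time costs at most a logarithmic factor. One explicit procedure, given only the horizon $n$, the parameter range and a starting value, converts one family into another with total variation error at most
$$C\log^8 n\,\Big(\sum_{t=1}^n N_t^{-2}\Big)^{1/2}.$$
The oracle lengths $N_t$ are defined by a version of the small modelling bias condition and are unknown to the procedure. The bound covers inhomogeneous smoothness, small structural breaks, and parameters that react to past decisions.

The construction uses the Skorokhod embedding, which Grama and Neumann (2006) applied to asymptotic equivalence for autoregression. Each input becomes a piece of Brownian path, and each output consumes a piece. The lengths are random, so a stock of unused observations must absorb the imbalance. Serving this stock in order of arrival would delay every observation. We instead use mostly fresh observations, and use one of age about $L$ with probability about $L^{-1/2}$. Because this choice is not disclosed, its probability enters the squared Hellinger distance quadratically. This is what allows us to reach the threshold $1/2$.

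Section 1 formulates the problem and Section 2 describes the procedure. Section 3 proves the main result, the oracle inequality. Section 4 gives the lower bound, and Section 5 contains applications.

## 1. Model and set-up

### 1.1. Exponential families

Let $\mathcal P$ and $\mathcal Q$ be nondegenerate one-parameter exponential families. Each has densities of the form $\exp\{yv-d(v)\}$, with $v$ in an open interval. We index each family by its variance stabilizing parameter $u=\int^v\sqrt{d''}$, with any choice of the additive constant. Fix a compact interval $U$ inside the range of $u$ for both families.

Write $m_P(u)$, $\sigma_P(u)$ and $\kappa_P(u)$ for the mean, standard deviation and skewness of $P_u$, and likewise for $Q_u$.

| Model | $u$ | Skewness |
|---|---|---|
| Gaussian | $\theta/\sigma$ | $0$ |
| Bernoulli | $2\arcsin\sqrt\theta$ | $(1-2\theta)/\sqrt{\theta(1-\theta)}$ |
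| Poisson | $2\sqrt\theta$ | $\theta^{-1/2}$ |
| Exponential | $\log\theta$ | $2$ |
| Volatility | $2^{-1/2}\log\theta$ | $2\sqrt2$ |

TABLE 1. *The parameter $u$ and the skewness in terms of the mean $\theta$.*

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\mathcal P,\mathcal Q$ and $U$. For a *centre* $\bar u\in U$ put $\xi=(Y-m_P(\bar u))/\sigma_P(\bar u)$. By compactness $\mathbf E_{\bar u}e^{c|\xi|}\le C$, and
$$\frac{dP_u}{dP_{\bar u}}=e^{\alpha\xi-\Lambda(\alpha)},\qquad \alpha=u-\bar u+O\big((u-\bar u)^2\big),\qquad 0\le\Lambda(\alpha)\le C\alpha^2. \tag{1}$$
The same holds for $\mathcal Q$.

We use the total variation distance, the Hellinger distance $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$, and $\chi(P,Q)=\|dP/dQ-1\|_{L^2(Q)}$. They satisfy $\mathrm{TV}\le H\le\chi$.

### 1.2. Real-time conversion

A *converter* receives $Y_1,\dots,Y_n$ in turn. It returns $Z_t$ as a function of $Y_1,\dots,Y_t$ and of independent auxiliary randomness. Conditionally on the past, $Y_t\sim P_{u_t}$, where
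$$u_t=\phi_t(Z_1,\dots,Z_{t-1})\in U \tag{2}$$
and the measurable functions $\phi_t$ are unknown. Constant functions $\phi_t$ give a deterministic path.

Let $\mathbf P^Z$ be the law of the output. The target law $\mathbf Q$ is the law under which $Z_t$, given its past, has distribution $Q_{u_t}$. We want $\mathrm{TV}(\mathbf P^Z,\mathbf Q)$ to be small.

Some initial information is needed, since $Z_1$ has to be made from $Y_1$ alone. We supply a starting value $u_0\in U$ and put $u_t=u_0$ for $t\le0$. An error in $u_0$ counts as a jump at time 1. Section 5.2 shows that a short pre-sample is enough.

### 1.3. Local homogeneity

**Definition (Oracle length).** *For $1\le t\le n$, let $N_t$ be the largest integer $N\in[1,n]$ such that*
$$|u_t-u_s|\le\frac{\sqrt{t-s}}{N}\qquad\text{whenever } t-N<s<t. \tag{3}$$

On this interval the Kullback–Leibler divergences between $P_{u_s}$ and $P_{u_t}$ sum to at most $C$. Thus (3) implies the small modelling bias condition, and it also limits roughness at short lags. We write
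$$E_t(L)=\sum_{\max(0,\,t-L)<i\le t}N_i^{-2}.$$

## 2. The conversion method

Put $\ell=\lceil C_0\log n\rceil$, where $C_0\ge1$ is so large that each term $e^{-c\ell}$ below is at most $n^{-10}$. Throughout, $n$ is sufficiently large.

### 2.1. Observations as pieces of path

We recall Skorokhod's embedding (Kallenberg, 2002, Chapter 14). Let $\nu$ be the law of $\xi$ under $P_{\bar u}$. Draw a *pair* $(a,b)$ that equals $(0,0)$ with probability $\nu\{0\}$ and otherwise has law
$$\frac{(b-a)\,\nu(da)\,\nu(db)}{\int\xi^+d\nu},\qquad a<0<b.$$
Run an independent Brownian motion $x$ from 0 until the time $\rho$ at which it hits $\{a,b\}$. Then $x_\rho\sim\nu$ and $\mathbf E|ab|=1$. In our setting $\mathbf Ee^{c(b-a)}\le C$ and $\mathbf E\rho^4\le C$. Pairs for $Q_{\bar u}$ are defined in the same way.

The *piece* made from an observation $Y$ with centre $\bar u$ is a pair and a stopped path, drawn from their conditional law given $x_\rho=\xi$. Explicitly, if $\xi>0$, put $b=\xi$, draw $a<0$ from the law proportional to $|a|\nu(da)$, and run a Brownian motion conditioned to hit $b$ before $a$. The case $\xi<0$ is symmetric, and $\xi=0$ gives a piece of length zero.

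**Lemma 1.** *Let $g=u-\bar u$ and $|g|\le c$.*

*(a) For a piece made from $Y\sim P_u$, one has $\mathbf Ee^{c(b-a)}\le C$ and $\mathbf E|ab|=1+O(|g|)$. Given the pair, the path is a diffusion $dx=\mu(x)\,d\tau+dW$. If $|g|(b-a)\le1$, then*
$$|\mu(x)-g|\le C(1+b-a)g^2.$$

*(b) Draw a pair for $Q_{\bar u}$ and stop a Brownian motion $x'$ with constant drift $g$ when it hits the pair. The law $Q_{u,\bar u}$ of $m_Q(\bar u)+\sigma_Q(\bar u)x'_\rho$ satisfies $H(Q_{u,\bar u},Q_u)\le Cg^2$.*

**Proof.** (a) Relative to the case $u=\bar u$, the piece has density $e^{\alpha x_\rho-\Lambda(\alpha)}$. The moment statements follow from (1) and the exponential moment of $b-a$.

Given the pair, the path is the Doob transform of Brownian motion by the affine function $h$ that agrees with $e^{\alpha x}$ at $a$ and $b$. Hence $\mu=h'/h$. For some $z,z'\in[a,b]$ we have $h'=\alpha e^{\alpha z}$ and $h(x)=e^{\alpha z'}$. Therefore $|\mu-\alpha|\le|\alpha|(e^{|\alpha|(b-a)}-1)$, and (1) gives the bound.

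(b) Relative to zero drift, the pair and the stopped path have density $e^{p}$, where $p=gx'_\rho-g^2\rho/2$. The density $e^q$ with $q=\alpha x'_\rho-\Lambda(\alpha)$ would give exactly $Q_u$. Now
$$(e^{p/2}-e^{q/2})^2\le e^{\max(p,q)}(p-q)^2\le Cg^4e^{C|gx'_\rho|}(1+|x'_\rho|+\rho)^2.$$
Taking expectations completes the proof. □

### 2.2. The pilot estimate

The centres come from local model selection applied to the *outputs*. For $t\ge1$ and $M$ in the grid $\{\ell,2\ell,4\ell,\dots\}\cap[1,n]$, let $\bar Z_{t,M}$ be the average of $Z_{t-M},\dots,Z_{t-1}$. Outputs with nonpositive indices are produced in a warm-up phase, described below.

Let $\hat M$ be the largest grid value such that
$$|\bar Z_{t,M'}-\bar Z_{t,M''}|\le4\sqrt{\ell/M'}\qquad\text{for all grid values }M'\le M''\le\hat M.$$
The pilot $\hat u_t$ is the point of $U$ for which $m_Q(\hat u_t)$ is nearest to $\bar Z_{t,\hat M}$. For $t\le0$ put $\hat u_t=u_0$.

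### 2.3. The converter

For *levels* $j=0,1,2,\dots$ define
$$\pi_j=2^{-j-1},\qquad r_j=\ell^82^j,\qquad L_j=8\ell^84^j.$$
Note that $\pi_j=\sqrt2\,\ell^4/\sqrt{L_j}$ and $\pi_jL_j=4r_j$. Level $j$ is *active* at step $t$ if $16L_j\le n$ and
$$|\hat u_s-\hat u_t|\le\ell/\sqrt{L_j}\qquad\text{for } t-2L_j\le s\le t. \tag{4}$$
At most $\ell$ levels can ever be active.

The converter keeps a *stock* of unused observations and one *tape* for each level. A tape holds at most one piece, which is removed once it has been read to its end. Initially everything is empty.

The steps are $t=1-n,\dots,n$. For $t\le0$ the converter generates $Y_t\sim P_{u_0}$ itself. Step $t$ proceeds as follows.

1. Add $Y_t$ to the stock, compute $\hat u_t$, and erase the tapes of inactive levels.
2. Draw a level $j$ with probability $\pi_j$, and independently draw a pair $(a',b')$ for $Q_{\hat u_t}$.
3. Run a process $x'$ from 0 until it hits $\{a',b'\}$. If $j$ is inactive, $x'$ is a new Brownian motion. If $j$ is active, read the piece $x$ on tape $j$ from where reading last stopped, and set
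$$dx'=dx+(\bar u-\hat u_t)\,d\tau,$$
where $\bar u$ is the centre of that piece.
4. Return $Z_t=m_Q(\hat u_t)+\sigma_Q(\hat u_t)x'$, using the final value of $x'$.

Whenever tape $j$ must be read and is empty, a new piece with centre $\hat u_t$ is *opened*. If the stock contains at least $r_j$ observations with index greater than $t-L_j$, the piece is made from the $r_j$-th most recent one, which leaves the stock. Otherwise it is a *dummy* piece, made from a new draw from $P_{\hat u_t}$.

Successive dummy pieces join into a Brownian motion, so every step ends almost surely. We call $\tau$ the *reading time*.

## 3. Theoretical properties of the converter

We show in turn that the pilot is accurate, that the stock stays fresh, and that each output has nearly the right conditional law. Until Theorem 1, fix $\varepsilon$ with $n^{-1/2}\le\varepsilon\le\ell^{-8}$. Extend $\mathbf Q$ by independent variables $Z_t\sim Q_{u_0}$ for $1-n\le t\le0$.

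### 3.1. Accuracy of the pilot

Call a step $t\ge1$ *regular* if $\sum_{i=1}^tN_i^{-2}\le\varepsilon^2$ and
$$\Big|\bar Z_{s,M}-\frac1M\sum_{i=s-M}^{s-1}m_Q(u_i)\Big|\le\sqrt{\ell/M} \tag{5}$$
for all $1\le s\le t$ and all grid values $M$. Steps $t\le0$ are regular by convention. The regular steps form an initial segment, and regularity of a step is determined by the earlier outputs.

Under $\mathbf Q$, the conditional moment generating function of $Z_i-m_Q(u_i)$ is at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Chernoff's bound shows that each inequality (5) fails with probability at most $2e^{-c\ell}$. Hence
$$\mathbf Q\{\text{some step is not regular}\}\le\mathbf Q\Big\{\sum_{t=1}^nN_t^{-2}>\varepsilon^2\Big\}+\frac1n. \tag{6}$$

**Lemma 2.** *If $t\ge1$ is regular, then*
$$|\hat u_s-u_t|\le C\sqrt{\ell/N_t}\qquad\text{for } t-N_t/2\le s\le t, \tag{7}$$
$$|\hat u_t-u_t|\le C\sqrt{\ell/L}+C\ell\sqrt{E_t(L)}\qquad\text{for } \ell\le L\le n. \tag{8}$$
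*In particular, $|\hat u_t-u_t|\le C\ell^{-7}$.*

**Proof.** We begin with Lepski's argument. Fix $u\in U$ and $1\le s\le t$, and put $b_M=\max_{s-M\le i<s}|m_Q(u_i)-m_Q(u)|$. Given a grid value $M$, let $M^*$ be the largest grid value at most $M$ with $b_{M^*}\le\sqrt{\ell/M^*}$. If there is none, take $M^*=\ell$.

By (5), $\hat M\ge M^*$, and so
$$|\bar Z_{s,\hat M}-m_Q(u)|\le5\sqrt{\ell/M^*}+b_M.$$
The choice of $M^*$ gives $\sqrt{\ell/M^*}\le\sqrt{\ell/M}+\sqrt2\,b_M$. Since $m_Q$ is bi-Lipschitz on $U$,
$$|\hat u_s-u|\le C\sqrt{\ell/M}+C\max_{s-M\le i<s}|u_i-u|. \tag{9}$$

Regularity gives $N_t\ge\ell^8$. For $s\ge1$, inequality (7) follows from (3) and (9) with $u=u_t$ and $N_t/8<M\le N_t/4$. For $s\le0$ it follows from $\hat u_s=u_s$.

For (8), write $E=E_t(L)\le\ell^{-16}$, and let $M$ be the largest grid value at most $\min\{L,1/(8E)\}$. Take $s\ge0$ with $1\le d=t-s\le M$. At least $d/2$ integers lie in $[t-d/2,t]$, so one of them, say $i$, satisfies
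$$N_i^{-2}\le2E/d\le1/(4d^2).$$
Then $N_i>i-s$, and (3) gives $|u_i-u_s|\le\sqrt{2E}$.

Replace $s$ by $i$ and repeat. The distance to $t$ is at least halved each time, so $|u_t-u_s|\le C\ell\sqrt E$. This also covers $s<0$, because then $u_s=u_0$. Now (9) and $1/M\le2/L+16E$ give (8). The last assertion is the case $L=n$. □

Call level $j$ *low* at step $t\ge1$ if $16L_j\le N_t$, and *high* otherwise. Suppose that $t$ is regular and $j$ is low. By (3) and (7),
$$|u_s-u_t|+|\hat u_s-u_t|\le C\sqrt{\ell/N_t}\qquad\text{for } t-4L_j\le s\le t. \tag{10}$$
Consequently all levels $i\le j$ are active at the steps $t-2L_j,\dots,t$.

### 3.2. Stability of the stock

The *history* at an instant of the run consists of the levels and pairs drawn, the parts of paths already read, the outputs, and the indices of the observations in stock. It does not contain the values of those observations.

Every choice of the converter, and every $u_t$, depends only on the history and on new auxiliary randomness. Each observation and its piece can be generated from a separate independent source, which does not affect the history until the piece is opened. Therefore, given the history, an observation $Y_k$ in stock has law $P_{u_k}$, and the unread parts of the pieces are independent diffusions as in Lemma 1(a).

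For the analysis, declare a *breakdown* at the first occurrence of one of the following events. The first has priority over the others.

- **(B1)** A step that is not regular begins.
- **(B2)** A pair wider than $\ell$ is drawn, the reading time within a step reaches $\ell^3$, or the $n^2$-th opening is made.
- **(B3)** After the erasures of step $t$, some tape $j$ holds a piece opened at a step $s\le t-L_j$.
- **(B4)** In a step $t\ge1$, the tape of a low level holds a dummy piece.

The *modified run* agrees with the converter until breakdown. If breakdown occurs after the level has been drawn, $x'$ finishes that step as a Brownian motion with drift $u_t-\hat u_t$. All other remaining outputs are drawn directly from $Q_{u_t}$.

Consider a piece opened or read on tape $j$ in step $t$, before breakdown. Its centre is $\bar u=\hat u_s$ with $t-L_j<s\le t$. It was made from an observation with some parameter $u^*$. Either $u^*=\bar u$, or $u^*=u_k$ with $t-2L_j<k\le t$.

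Call the diameter of $\{u^*,\bar u,\hat u_t,u_t\}$ the *spread*. By (4) and Lemma 2, it is at most $C\ell^{-3}$. By Lemma 1(a), the drifts of $x$ and $x'$ are at most a constant times the spread. Moreover,
$$dx'=(u_t-\hat u_t+e)\,d\tau+dW,\qquad |e|\le|u^*-u_t|+C\ell(u^*-\bar u)^2. \tag{11}$$
In particular, $|e|$ is also at most a constant times the spread. For an inactive level, the first equation in (11) holds with $e=\hat u_t-u_t$.

**Lemma 3 (Stability).** *A breakdown of type (B2), (B3) or (B4) has probability at most $C/n$.*

**Proof.** All processes are stopped at breakdown.

*Wide pairs and long steps.* At most $2n^2$ pairs are drawn. Each is wider than $\ell$ with conditional probability at most $Ce^{-c\ell}$.

For a pair of width at most $\ell$, the function $\Phi=(x-a)(b-x)$ starts at $|ab|$, lies in $[0,\ell^2/4]$, and satisfies
$$d\Phi=(a+b-2x)\,dx-d\tau. \tag{12}$$
The same holds for $\Phi'=(x'-a')(b'-x')$, whose drift is at most $-1+C\ell^{-2}\le-1/2$. Given any history, the expected remaining reading time of a step is thus at most $\ell^2/2$. Applying Markov's inequality $\ell$ times shows that this time reaches $\ell^3$ with probability at most $2^{-\ell}$. We exclude all these events.

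*Counting openings.* A *period* is a stretch of the run whose endpoints are beginnings or ends of steps, or instants just before or after openings. There are at most $Cn^2$ such instants.

Fix a level $j$ and a period during which it is active. Let $S_j$ be the number of times it is drawn, $A_j$ the number of openings on its tape, and $D_j$ the reading time on that tape. Let $\gamma\le C\ell^{-3}$ bound the spreads on that tape during the period. Summing (12) over pieces, and its analogue over outputs, gives
$$\sum|ab|=D_j-\int(a+b-2x)\,dx+O(\ell^2),$$
$$\sum|a'b'|=D_j-\int(a'+b'-2x')\,dx'+O(\ell^2).$$

Truncate the summands at $\ell^2$, which changes their conditional means by $O(e^{-c\ell})$. Lemma 1(a) and Azuma's inequality give
$$\sum|ab|=A_j+O\big(\gamma A_j+\ell^3\sqrt{A_j}\big),\qquad \sum|a'b'|=S_j+O\big(\ell^3\sqrt{S_j}\big).$$
Both integrands are bounded by $\ell$. The drift parts of the integrals are therefore $O(\ell\gamma D_j)$. By the exponential maximal inequality, their martingale parts are $O(\ell^2\sqrt{D_j+1})$.

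For a fixed level, starting instant, and value of $A_j$, $S_j$ or $\lceil D_j\rceil$, the corresponding martingale bound fails with probability at most $2e^{-c\ell^2}$. There are only polynomially many choices, so we may assume that all the bounds hold. Since $\ell\gamma=o(1)$, the two identities first give $D_j+A_j\le C(S_j+\ell^6)$, and then
$$|A_j-S_j|\le C\big(\ell^3\sqrt{S_j}+\ell^6+\ell\gamma S_j\big). \tag{13}$$

The levels are independent draws, and $\sum_{i>j}\pi_i=\pi_j=4r_j/L_j$. By Chernoff's bound we may also assume the following whenever $16L_j\le n$: any $L_j-1$ consecutive steps contain at least $2r_j$ draws of level $j$ and at least $2r_j$ draws of larger levels.

The excluded events have total probability at most $C/n$. The rest of the argument is deterministic.

*Exclusion of (B2) and (B3).* By (13), a single step contains at most $C\ell^6$ openings, so the $n^2$-th opening is never reached.

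In case (B3), level $j$ was active and had no opening during $L_j-1$ consecutive steps. Then $A_j=0$ and $S_j\ge2\ell^8$, which contradicts (13).

*Exclusion of (B4).* Let $j$ be low at a regular step $t$. Consider an opening on tape $j$ at a step $s\in(t-L_j,t]$. We show that it does not produce a dummy.

Put $I=(s-L_j,s]$, and consider the period from the beginning of $I$ until just before this opening. By (10), all levels $i\le j$ are active throughout. The pieces on their tapes involve only indices greater than $t-4L_j$, so their spreads are at most $C\sqrt{\ell/L_j}$. Sum (13) over these at most $\ell$ levels. On every subperiod,
$$\sum_{i\le j}A_i\le\sum_{i\le j}S_i+C\ell^{7/2}\sqrt{L_j}\le\sum_{i\le j}S_i+\frac{r_j}{2}. \tag{14}$$

Let $q$ be the current number of observations in stock with index in $I$. These are the most recent observations in stock. The number $q$ rises by one at each step. While $q<2r_j$, an opening on a tape $i>j$ cannot reduce it, because $r_i\ge2r_j$.

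If $q<2r_j$ throughout the period, then at its end
$$q\ge L_j-\sum_{i\le j}S_i-\frac{r_j}{2}\ge\frac{3r_j}{2}.$$
Otherwise, either $q\ge2r_j$ at the end, or there is a last opening that reduces $q$ to $2r_j-1$. After that opening every draw of a level is preceded by an arrival, so (14) gives $q\ge2r_j-1-r_j/2$ at the end.

In every case $q\ge r_j$. The opening therefore uses an observation from the stock. □

### 3.3. Oracle result

**Lemma 4 (Error of one step).** *In the modified run, the law of $Z_t$ given the history before step $t$ is within Hellinger distance $h_t$ of $Q_{u_t}$. Here*
$$h_t=C\ell^{13/2}\bigg(\frac1{N_t}+\sum_{j:\,16L_j\le n}\sqrt{\frac{E_t(3L_j)}{L_j}}\bigg)$$
*for regular $t\ge1$, and $h_t=0$ otherwise.*

**Proof.** For $t\le0$ all drifts vanish and the output law is exact. It is also exact if breakdown occurs before the level is drawn. Consider any other step.

Given the level $j$, the discrepancy $e$ in (11) vanishes after reading time $\ell^3$. It is bounded by a number $e_j\le C\ell^{-3}$ that is known at the beginning of the step. We distinguish three cases.

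If $j$ is low, it is active and its pieces are not dummies. By (3), (10) and (11), we may take
$$e_j\le\frac{\sqrt{2L_j}+C\ell^2}{N_t}\le\frac{C\sqrt{L_j}}{N_t}.$$
These levels contribute at most $C\ell^5/N_t$ to $\sum_j\pi_je_j$.

If $j$ is high and active, bound the spread using (4), and using (8) with $L=L_j$ at the steps $k$ and $t$. Since $E_k(L_j)\le E_t(3L_j)$, this gives
$$e_j\le C\ell\Big(L_j^{-1/2}+\sqrt{E_t(3L_j)}\Big),\qquad \pi_je_j\le C\ell^5\bigg(\frac1{L_j}+\sqrt{\frac{E_t(3L_j)}{L_j}}\bigg).$$
The terms $1/L_j$ sum to at most $C/N_t$ over the high levels.

If $j$ is inactive, then $e_j\le C\sqrt{\ell/N_t}$ by (7). Inactive levels are high, so their total probability is at most $C\ell^4/\sqrt{N_t}$.

Let $R_j$ be the law of $Z_t$ given the history and the level $j$. With $e=0$ this law would be $R=Q_{u_t,\hat u_t}$, whatever the level. Lemma 5 in the Appendix gives $\chi(R_j,R)\le C\ell^{3/2}e_j$. By the triangle inequality in $L^2(R)$,
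$$H\Big(\sum_j\pi_jR_j,\,R\Big)\le\chi\Big(\sum_j\pi_jR_j,\,R\Big)\le C\ell^{3/2}\sum_j\pi_je_j.$$
Finally, $H(R,Q_{u_t})\le C\ell/N_t$ by Lemma 1(b) and (7). Adding the bounds proves the lemma. □

**Theorem 1 (Oracle inequality).** *For every parameter process (2) and every $\varepsilon>0$, the converter of Section 2 satisfies*
$$\mathrm{TV}(\mathbf P^Z,\mathbf Q)\le C\varepsilon\log^8n+\mathbf Q\Big\{\sum_{t=1}^nN_t^{-2}>\varepsilon^2\Big\}. \tag{15}$$
*In particular, for every deterministic path,*
$$\mathrm{TV}\Big(\mathbf P^Z,\bigotimes_{t=1}^nQ_{u_t}\Big)\le C\log^8n\,\Big(\sum_{t=1}^nN_t^{-2}\Big)^{1/2}.$$

**Proof.** Since $\sum_tN_t^{-2}\ge1/n$, the claim is trivial for $\varepsilon<n^{-1/2}$. It is also trivial for $\varepsilon>\ell^{-8}$. We may therefore use the preceding lemmas.

Over the regular steps $t\ge1$,
$$\sum_tN_t^{-2}\le\varepsilon^2,\qquad \sum_t\frac{E_t(3L_j)}{L_j}\le3\varepsilon^2.$$
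Minkowski's inequality gives $(\sum_th_t^2)^{1/2}\le C\ell^{15/2}\varepsilon$ for every output sequence.

Both $h_t$ and $u_t$ are functions of the earlier outputs. By convexity of $H^2$, Lemma 4 remains valid when we condition on these outputs only. Let $\tilde{\mathbf P}$ be the output law of the modified run, including the warm-up. Lemma 6 gives
$$\mathrm{TV}(\tilde{\mathbf P},\mathbf Q)\le C\ell^{15/2}\varepsilon.$$

The two runs agree unless there is a breakdown. A breakdown of type (B1) implies that some step is not regular, which is an event determined by the outputs. Its probability is thus at most the right side of (6) plus $\mathrm{TV}(\tilde{\mathbf P},\mathbf Q)$. Lemma 3 bounds the other types by $C/n$. Since $1/n\le\varepsilon$, inequality (15) follows. □

## 4. Lower bound

The next result applies to arbitrary Markov kernels, which may use the whole sample. Comparing Bayes risks on a cube of alternatives follows Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). A Fourier argument lets us treat all pairs of families at once.

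Fix $a\in(0,1]$. Split time into $K=\lfloor n/M\rfloor$ blocks of length $M$ and a remainder. Put
$$g_i=aM^{-3/2}\min(i,M-i),\qquad 1\le i\le M.$$
Let $\mathcal U_M$ consist of the $2^K$ paths that equal either $u_0$ or $u_0+g$ on each block, and equal $u_0$ on the remainder. These paths satisfy
$$|u_t-u_s|\le aM^{-3/2}\min(|t-s|,M). \tag{16}$$
Hence $N_t\ge M$, and Theorem 1 bounds the error on $\mathcal U_M$ by $C(\sqrt n/M)\log^8n$.

**Theorem 2.** *Let $u_0$ be interior to $U$ and $\kappa_P(u_0)\ne\kappa_Q(u_0)$. There are $c>0$ and $M_0$, depending also on $a$ and $u_0$, such that for $M_0\le M\le n$ every Markov kernel $\mathsf K$ satisfies*
$$\max_{u\in\mathcal U_M}\mathrm{TV}\Big(\mathsf K\bigotimes_tP_{u_t},\ \bigotimes_tQ_{u_t}\Big)\ge c\min\Big(1,\frac{\sqrt n}{M}\Big).$$

**Proof.** *One block.* Let $\mathsf L$ be the likelihood ratio of $u_0+g$ to $u_0$ on one block in model $\mathcal P$, and write $\mathbf E_0$ for expectation under $u_0$. With centre $u_0$ in (1),
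$$\Lambda(\alpha)=\frac{\alpha^2}2+\frac{\kappa_P\alpha^3}6+O(|\alpha|^4),\qquad \alpha_i=g_i-\frac{\kappa_Pg_i^2}4+O(g_i^3).$$
The second expansion follows from $g_i=\int_0^{\alpha_i}\sqrt{\Lambda''}$.

Put $v_k=\sum_ig_i^k$. Then $v_2\to a^2/12$, $v_3\asymp M^{-1/2}$ and $v_4=O(1/M)$. Let $z=\frac12+\mathrm i\lambda$ and $w=\frac14+\lambda^2$. Uniformly for $|\lambda|\le\log M$,
$$\mathbf E_0\mathsf L^z=\exp\sum_i\{\Lambda(z\alpha_i)-z\Lambda(\alpha_i)\}=e^{-wv_2/2}\Big(1-\frac{\mathrm i\lambda w\kappa_Pv_3}{6}\Big)+O\Big(\frac{\log^6M}{M}\Big).$$
Also $|\mathbf E_0\mathsf L^z|\le1$ for all real $\lambda$.

For $x>0$ define $B_P(x)=\mathbf E_0[x\mathsf L/(1+x\mathsf L)]$, and define $B_Q$ similarly. We use the identities
$$\frac y{1+y}=\frac12\int_{\mathbb R}\frac{y^{1/2+\mathrm i\lambda}}{\cosh\pi\lambda}\,d\lambda=\int_0^\infty\frac{2\min(y,r)}{(1+r)^3}\,dr,\qquad y>0. \tag{17}$$
The first gives
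$$B_P(x)-B_Q(x)=\frac{(\kappa_P-\kappa_Q)v_3\sqrt x}{12}\int_{\mathbb R}\frac{\lambda w\sin(\lambda\log x)\,e^{-wa^2/24}}{\cosh\pi\lambda}\,d\lambda+o(M^{-1/2}).$$
The integral is odd in $\log x$ and has a positive derivative at $\log x=0$. We can therefore fix $x$ such that $B_P(x)-B_Q(x)\ge cM^{-1/2}$ for large $M$.

Let $\mathsf e_P(p)=\mathbf E_0\min(p\mathsf L,1-p)$ be the Bayes error on one block under prior weight $p$. The second identity in (17) gives
$$B_P(x)=\int_0^\infty\mathsf e_P\Big(\frac x{x+r}\Big)\frac{2(x+r)}{(1+r)^3}\,dr.$$
The weight is integrable and is the same for $\mathcal Q$. Hence some $p$ satisfies $d:=\mathsf e_P(p)-\mathsf e_Q(p)\ge cM^{-1/2}$.

*All blocks.* Put the bump in each block independently with probability $p$, and try to classify the blocks. In model $\mathcal Q$ the Bayes rule makes $\mathrm{Bin}(K,\mathsf e_Q)$ mistakes.

In model $\mathcal P$, any randomized rule makes stochastically at least $\mathrm{Bin}(K,\mathsf e_P)$ mistakes. Indeed, given the data and the randomization, its mistakes are independent, and each is at least as likely as under the Bayes rule.

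Apply the Bayes rule for $\mathcal Q$ to the output of $\mathsf K$. It follows that the error of $\mathsf K$ is at least the Kolmogorov distance between the two binomial laws.

To bound this distance, we may decrease $\mathsf e_P$ and assume $d\le K^{-1/2}$. Let $\psi(k)$ be $(k-K\mathsf e_Q)/(4\sqrt K)$ clipped to $[-1,1]$. For $\mathsf e\in[\mathsf e_Q,\mathsf e_P]$ and $X\sim\mathrm{Bin}(K-1,\mathsf e)$, Chebyshev's inequality gives
$$\frac{\partial}{\partial\mathsf e}\mathbf E\psi(\mathrm{Bin}(K,\mathsf e))=K\,\mathbf E[\psi(X+1)-\psi(X)]\ge\frac{3\sqrt K}{16}.$$
Since $\psi$ has total variation at most 2, the Kolmogorov distance is at least $3d\sqrt K/32$. As $K\ge n/(2M)$, the theorem follows. □

## 5. Applications

### 5.1. Smoothly varying parameters

Let $\mathcal H(\beta,R)$ be the class of paths in $U$ that start at $u_0$ and satisfy $|u_t-u_s|\le R(|t-s|/n)^\beta$ for $0\le s,t\le n$. Constants may now depend on $\beta$, $R$ and $u_0$.

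**Corollary 1.** *For every $\beta\in(1/2,1]$ and $R>0$, the same converter has error at most*
$$Cn^{-(2\beta-1)/(4\beta+2)}\log^8n$$
*on $\mathcal H(\beta,R)$. Under the assumptions of Theorem 2, every kernel has worst-case error at least*
$$c\min\{1,\,n^{-(2\beta-1)/(4\beta+2)}\}$$
*on this class, for each $\beta\in(0,1]$. In that case real-time asymptotic equivalence holds if and only if $\beta>1/2$.*

**Proof.** For $\beta>1/2$, condition (3) holds whenever $RN^{\beta+1/2}\le n^\beta$. Hence $N_t\ge cn^{2\beta/(2\beta+1)}$, and Theorem 1 gives the upper bound.

For the lower bound, take $M=\lceil n^{2\beta/(2\beta+1)}\rceil$ and $a=\min(1,R)$. Then (16) gives $\mathcal U_M\subset\mathcal H(\beta,R)$. Both theorems also apply with the two families interchanged. □

### 5.2. Structural breaks

For a deterministic path, let $V_T$ be the maximum of $\sum_i(u_{t_i}-u_{s_i})^2$ over collections of non-overlapping intervals $[s_i,t_i]\subset[0,n]$ of length at most $T$.

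**Corollary 2.** *The error of the converter is at most*
$$C\log^9n\,\min_{1\le T\le n}\Big(\frac{\sqrt n}T+\sqrt{V_T}\Big).$$

**Proof.** By (3),
$$\frac1{N_t}\le\frac2T+2\max_{0<t-s\le T}\frac{|u_t-u_s|}{\sqrt{t-s}}.$$
Restrict the maximum to lags in $[d,2d)$, and split the times $t$ into residue classes modulo $2d$. Within each class the maximizing intervals do not overlap. The squared maxima therefore sum over $t$ to at most $2V_T$. Summing over dyadic $d$ gives $\sum_tN_t^{-2}\le C(n/T^2+V_T\log n)$. □

For example, add to a path in $\mathcal H(\beta,R)$, $\beta>1/2$, jumps of heights $\eta_i$ that are more than $\lceil n^{2\beta/(2\beta+1)}\rceil$ steps apart. The error still tends to zero if $\sum_i\eta_i^2=o(\log^{-18}n)$. The number, heights and positions of the jumps need not be known.

Likewise, an error $\eta$ in the starting value adds at most $C|\eta|\log^9n$ to the bound. Estimating $u_0$ from an independent pre-sample of $n_0$ observations from $P_{u_1}$ thus costs at most $Cn_0^{-1/2}\log^9n$.

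### 5.3. Sequential procedures and critical values

A *sequential procedure* chooses a decision $d_t$ from the data up to time $t$, possibly with randomization. Let $u_t$ depend on earlier decisions and on independent outside randomness. Let the loss be any measurable function of the parameter path and the decisions, with values in $[0,1]$.

**Corollary 3.** *Every sequential procedure for model $\mathcal Q$, applied to the output of the converter, is a sequential procedure for model $\mathcal P$. The two risks differ by at most the right side of (15).*

**Proof.** Condition on the outside randomness and on the randomization of the procedure. The parameter then has the form (2), and the loss is a function of $Z_1,\dots,Z_n$. Apply Theorem 1 and integrate. □

On the classes above where the error tends to zero, the minimax risks of all five models therefore agree asymptotically. This holds for every forecasting, detection or stopping problem with bounded loss.

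The result also bears on calibration. Elagin (2008, Lemma 1) shows that critical values do not depend on the true parameter in the Gaussian and volatility models, and examines the Poisson and Bernoulli models numerically. After conversion to Gaussian data, a single Gaussian calibration serves every family. For any choice of windows and critical values, the false alarm probabilities and the law of the detection delay agree with their Gaussian counterparts to within the bound of Corollary 2.

## Conclusion

One-parameter exponential family models with a slowly varying parameter can be converted into one another as the data arrive. The smoothness threshold is the same as when the whole sample is available, and the rate is the same up to logarithms. The converter adapts to the unknown local homogeneity.

We have not optimized the power of the logarithm. The results concern a compact parameter range, and the parameter may react to the outputs or decisions but not directly to the raw inputs. Families with several parameters would require a substitute for the one-dimensional embedding.

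## Appendix

Both lemmas are standard. We include the proofs for completeness.

**Lemma 5.** *Let $dx=(g+e_\tau)\,d\tau+dW$, where $W$ is a Brownian motion in some filtration, $g$ is constant, and $e$ is progressively measurable with $|e_\tau|\le\bar e\,\mathbf 1\{\tau\le D\}$. Let $Z$ be a function of the path $x$ and of variables known at time zero. Let $R'$ be its law, and $R$ its law when $x$ is an independent Brownian motion with drift $g$. Then $\chi^2(R',R)\le\exp(\bar e^2D)-1$.*

**Proof.** Let $G=\exp(-\int e\,dW-\frac12\int e^2d\tau)$. By Girsanov's theorem, $Z$ has law $R$ under $G\cdot\mathbf P$. Passing to a function cannot increase $\chi$, so
$$\chi^2(R',R)\le\mathbf EG^{-1}-1\le e^{\bar e^2D}\,\mathbf E\exp\Big(\int e\,dW-\frac12\int e^2d\tau\Big)-1=e^{\bar e^2D}-1.\qquad\square$$

**Lemma 6.** *Let two laws of a finite sequence have conditional distributions at Hellinger distances $H_t$. If $\sum_tH_t^2\le\delta^2$ along every sequence, then the Hellinger distance between the laws is at most $\delta$.*

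**Proof.** We may assume $\delta^2<2$. Divide the geometric mean of the two conditional distributions at time $t$ by its mass $1-H_t^2/2$. These kernels define a probability measure $\mathbf P_*$. The Hellinger affinity of the two laws equals $\mathbf E_*\prod_t(1-H_t^2/2)$, which is at least $1-\delta^2/2$. □
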